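\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\K}{\mathcal K}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\PT}{\mathrm{PTime}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\Not}{\mathit{not}\,}
\newcommand{\lto}{\leftarrow}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\var}{\mathit{var}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{A Complexity Dichotomy for\\ Positive Monadic Description Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rules of a description logic program (dl-program) can feed the answers of an ontology back into that ontology, and thereby form loops through it. We study the data complexity of such programs one program at a time. We consider positive, constant-free dl-programs over $\ALC$ inclusion axioms, whose dl-atoms take concepts and roles as input and ask instance queries. We prove that if the rule heads are at most unary, then deciding whether a propositional goal belongs to the strong answer set is either in polynomial time or coNP-complete. The loops, the shape of the rule bodies and the data signature are arbitrary. This extends the known dichotomy for a single ontology-mediated instance query to recursive systems of such queries. If binary heads are allowed, or default negation of data atoms, then every nontrivial problem in coNP is polynomially equivalent to the evaluation of some program, so the dichotomy fails unless $\PT=\mathrm{NP}$.
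\end{abstract}

\section{Introduction}

Rules and ontologies are the two main kinds of knowledge in the Semantic Web. The {\em dl-programs} of Eiter et al.\ \cite{EILST08} combine them through an interface. A rule body may contain a {\em dl-atom}, which adds the current extensions of some predicates to an ontology and then queries the result. The head of the rule may itself be an input of a dl-atom, so a derivation can pass through the ontology many times. Wang, You, Yuan and Shen \cite{WYYS10} identified these cyclic dependencies as the {\em strong loops} of a dl-program. They characterized strong answer sets by loop formulas, and proposed to compute them with a SAT solver and a description logic reasoner.

How hard is it to reason with such loops? Worst-case bounds for the whole language say little about an application, in which the ontology and the rules are fixed and only the data vary. For ontologies without rules there is a precise answer. A fixed instance query over a fixed $\ALC$ ontology is essentially the complement of a finite constraint satisfaction problem (CSP) \cite{LW17,BCLW14}. By the theorem of Bulatov and Zhuk \cite{Bul17,Zhu20}, it is therefore tractable or coNP-complete.

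This argument does not apply to dl-programs. A query fails because of one countermodel. A program fails to derive its goal because of a family of countermodels, one for each false ground dl-atom, and these must all respect a set of facts that is itself defined by recursion. Moreover, the rules can conceal the hardness of a dl-atom, so the dl-atoms cannot be classified separately.

In this paper, we show that a dichotomy holds nevertheless. We work with constant-free programs over $\ALC$ inclusion axioms, whose dl-atoms ask instance queries and have no equality inputs. For every such program that is positive and {\em monadic}, meaning that its rule heads are at most unary, deciding a propositional goal is in $\PT$ or coNP-complete (Theorem~\ref{thm:main}). More precisely, we associate a polynomial-time propagation algorithm with the program, and we turn any input on which the algorithm errs into a hardness proof. We also show that neither positivity nor monadicity can be dropped, unless $\PT=\mathrm{NP}$ (Theorem~\ref{thm:sharp}).

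Section~\ref{sec:prelim} fixes the language and states the known theorems that we use. Section~\ref{sec:dich} presents the results. Section~\ref{sec:colours} develops a description of a program by finitely many colours, and Section~\ref{sec:alg} derives from it the algorithm and the hardness construction. Related work is discussed in Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Description logic programs}

The concepts of $\ALC$ are built from concept names, $\top$ and $\bot$ by $\neg$, $\sqcap$, $\sqcup$, $\exists R.C$ and $\forall R.C$, with the usual first-order semantics. An {\em ontology} $O$ is a finite set of inclusion axioms between concepts. In this paper a {\em dl-atom} has the form
\[ DL[\lambda;C](x),\qquad \lambda=S_1\ op_1\ p_1,\ldots,S_m\ op_m\ p_m, \]
where $C$ is a concept and $op_i\in\{\oplus,\odot,\ominus\}$. Either $S_i$ is a concept and $p_i$ is a unary predicate, or $S_i$ is a role name (not equality or inequality) and $p_i$ is a binary predicate. Let $I$ be a set of ground atoms over a finite set of constants. The dl-atom is {\em true at $a$ in $I$} if $C(a)$ follows from $O$ and the following assertions, in which $\vec e$ ranges over these constants:
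\[
\begin{array}{ll}
S_i(\vec e) & \text{if $op_i=\oplus$ and $p_i(\vec e)\in I$},\\
\neg S_i(\vec e) & \text{if $op_i=\odot$ and $p_i(\vec e)\in I$},\\
\neg S_i(\vec e) & \text{if $op_i=\ominus$ and $p_i(\vec e)\notin I$}.
\end{array}
\]
It is {\em monotonic} if, over every finite set of constants, its truth is preserved when $I$ is enlarged. In particular, dl-atoms without $\ominus$ are monotonic.

A {\em dl-program} $\K=(O,P)$ has a finite set $P$ of constant-free rules
\[ A\lto B_1,\ldots,B_m,\Not B_{m+1},\ldots,\Not B_n, \]
where $A$ is an atom and each $B_i$ is an atom or a dl-atom. It is {\em positive} if $\Not$ does not occur and all its dl-atoms are monotonic. It is {\em monadic} if every head has arity at most one. Predicates that occur only in bodies may have any arity.

A {\em data signature} $\Sigma$ is a finite set of predicates of positive arity. A {\em database} is a nonempty finite set of ground $\Sigma$-atoms. Given a database, we ground $P$ over its constants and add its atoms as facts. If $\K$ is positive, the result has a least model, which is its unique {\em strong answer set} \cite{EILST08}. Equivalently, it is the unique model of the completion and the strong loop formulas \cite{WYYS10}. We use $\Not$ only in Theorem~\ref{thm:sharp}, and only before data predicates that occur in no head. Such literals are evaluated in the database, and the strong answer set is again unique.

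Fix a propositional atom $\goal$. The problem $\Eval(\K,\Sigma)$ asks, given a database over $\Sigma$, whether $\goal$ belongs to the strong answer set.

\begin{example}\label{ex:deadlock}
Let $O=\{\mathit{Busy}\sqcap W\sqsubseteq\forall R.W\}$, and let $P$ consist of
\begin{align*}
\mathit{dead}(x)&\lto \mathit{busy}(x),\ DL[\mathit{Busy}\oplus\mathit{busy},R\oplus\mathit{waits};\ W\sqcup\exists R.\neg W](x),\\
\mathit{busy}(y)&\lto \mathit{dead}(x),\ \mathit{backup}(x,y),\\
\goal&\lto \mathit{dead}(x),\ \mathit{critical}(x).
\end{align*}
A countermodel of the dl-atom puts the successors of $x$ into $W$ and keeps $x$ out of $W$. So a process is dead exactly when it lies on a cycle of busy processes that wait for each other. Its backups then become busy, which may close further cycles. The atoms of $\mathit{dead}$ and $\mathit{busy}$ form a strong loop.
\end{example}

\subsection{Constraint satisfaction and Ramsey theory}

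Structures are finite and relational. We write $D\to B$ if there is a homomorphism from $D$ to $B$, and $\mathrm{CSP}(B)$ for the problem of deciding this given $D$. A {\em polymorphism} of $B$ is a homomorphism $B^n\to B$. A {\em Siggers operation} is a $4$-ary operation satisfying $s(x,y,z,x)=s(y,x,y,z)$. Let $[n]=\{1,\ldots,n\}$. A surjection $[n]\to[m]$ is {\em rigid} if the values $1,\ldots,m$ first occur in this order. A {\em rooted} structure has a distinguished element, and $G*H$ is the disjoint union of the rooted structures $G$ and $H$ with their roots identified. We use four known results.

\begin{description}
\item[CSP dichotomy.] If $B$ has a Siggers polymorphism, then $\mathrm{CSP}(B)$ is in $\PT$ \cite{Bul17,Zhu20}. Otherwise it is NP-complete \cite{BJK05,Sig10,KMM14}.

\item[Sparse incomparability \cite{FV98,Kun13}.] If $H\not\to C$ and $g\ge1$, there is a structure $H'$ of girth greater than $g$ with $H'\to H$ and $H'\not\to C$. The girth condition means that every tuple has distinct entries and that the incidence graph of any set of at most $g$ tuples is a forest.

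\item[Graham--Rothschild theorem \cite{GR71}.] For all $b,m,r$ there is an $n$ with the following property. Let $\chi$ map the $b$-tuples of rigid surjections with domain $[n]$ to $[r]$. Then there are rigid surjections $\pi_1,\ldots,\pi_b:[n]\to[m]$ such that, for rigid surjections $\rho_i$ with domain $[m]$, the value $\chi(\rho_1\pi_1,\ldots,\rho_b\pi_b)$ depends only on the sizes of the ranges of the $\rho_i$. (This is the usual product form, obtained by iterating the theorem over range sizes and coordinates.)

\item[Composition \cite{Mak04}.] The monadic second-order theory of $G*H$ up to quantifier rank $q$ is determined by the corresponding theories of $G$ and $H$. There are finitely many such theories for each $q$.
\end{description}

\section{The Dichotomy}\label{sec:dich}

\subsection{Main results}

Completeness and equivalence refer to polynomial-time many-one reductions unless stated otherwise.

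\begin{theorem}\label{thm:main}
Let $\K$ be a positive monadic dl-program as defined in Section~\ref{sec:prelim}, and let $\Sigma$ be a data signature. Then $\Eval(\K,\Sigma)$ is in $\PT$ or is coNP-complete.
\end{theorem}

To ask for a unary atom $q(a)$, add a new data predicate $\mathit{mark}$ and a new goal defined by $\goal\lto\mathit{mark}(x),q(x)$. The two problems are polynomial-time Turing equivalent. Hence such queries obey the same dichotomy, with hardness under Turing reductions.

The hypotheses on heads and on negation are both needed.

\begin{theorem}\label{thm:sharp}
Let $N$ be a language in coNP that is neither empty nor universal. There is a dl-program $\K$ of each of the following two kinds, with a data signature $\Sigma$, such that $\Eval(\K,\Sigma)$ is equivalent to $N$:
\begin{enumerate}[(1)]
\item $\K$ is positive and its heads are at most binary;
\item $\K$ is monadic, and $\Not$ is applied only to data predicates that occur in no head.
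\end{enumerate}
In both cases $\K$ has a single dl-atom, which uses only $\oplus$.
\end{theorem}

By Ladner's theorem \cite{Lad75}, neither class has a dichotomy unless $\PT=\mathrm{NP}$.

\subsection{Oracle programs}

We prove Theorem~\ref{thm:main} in a form that does not mention description logics. Let $\Delta$ be a finite set of unary predicates, disjoint from $\Sigma$, that contains a predicate $\goal$. An {\em oracle program} $\Pi$ is a finite set of rules of the forms
\[ p(x)\lto A_1,\ldots,A_m \qquad\text{and}\qquad p(x)\lto[B,U](x), \]
called {\em ordinary rules} and {\em oracle rules}. Here $p\in\Delta$, the $A_i$ are atoms over $\Sigma\cup\Delta$, $B$ is a possibly empty $(\Sigma\cup\Delta)$-structure, and $U\subseteq B$. The variable $x$ need not occur in the $A_i$. The atom $[B,U]$ is true at an element $d$ of a $(\Sigma\cup\Delta)$-structure $N$ if {\em no} homomorphism $N\to B$ sends $d$ into $U$.

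A {\em model} of $\Pi$ is a structure that satisfies all the rules and in which $\goal$ is empty. A nonempty $\Sigma$-structure is {\em consistent} if it can be expanded to a model.

\begin{proposition}\label{prop:oracle}
For every positive monadic dl-program $\K$ and data signature $\Sigma$ there is an oracle program $\Pi$ such that a database is a positive instance of $\Eval(\K,\Sigma)$ if and only if it is inconsistent for $\Pi$.
\end{proposition}

\begin{theorem}\label{thm:oracle}
For every oracle program, consistency is in $\PT$ or is NP-complete.
\end{theorem}

From now on we fix an oracle program $\Pi$, and a bound $k\ge1$ on the number of variables in its rules. We assume that some structure is consistent, since otherwise there is nothing to prove.

\section{Colours and Closed Instances}\label{sec:colours}

\subsection{Motivation: the problem of irrelevant facts}

\begin{example}\label{ex:hidden}
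Let $A$ be a dl-atom that is true exactly when the digraph $e$ is not $3$-colourable, and consider the rules
\[ \goal\lto A(x),\qquad \goal\lto e(x,y),e(y,z),e(z,u). \]
The dl-atom is coNP-hard. But a digraph with no walk of length three is $3$-colourable, so the first rule is redundant and the program is tractable.
\end{example}

In the presence of loops this phenomenon is harder to locate. A fact may be hard to derive, and matter for the goal only after many further calls to the ontology. A hardness proof must supply those calls, and the data that it adds for this purpose may trigger new derivations. We therefore replace the derived predicates by information that can be imposed and tested through the data alone.

\subsection{Colours and lists}

For a consistent rooted structure $G$, let $\comp(G)$ be the class of rooted structures $H$ such that $G*H$ is consistent. Consistency is definable in monadic second-order logic, so by composition there are only finitely many such classes. The inclusion-minimal ones are called {\em colours}.

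Every consistent structure has a least expansion to a model. For each colour $o$ choose $G_o$ with $\comp(G_o)=o$ so that the set $\sigma(o)$ of $\Delta$-predicates at the root of this expansion is inclusion-maximal. For a map $c$ from $D$ to the colours, let $D^c$ be obtained by attaching a copy of $G_{c(d)}$, by its root, at each $d\in D$. The colouring $c$ is {\em valid} if $D^c$ is consistent.

\begin{proposition}\label{prop:colours}
\leavevmode
\begin{enumerate}[(1)]
\item A structure is consistent if and only if it has a valid colouring.
\item If $h:E\to D$ is a homomorphism and $c$ is valid on $D$, then $c\circ h$ is valid on $E$.
\item Gluing two validly coloured structures at one pair of equally coloured elements gives a validly coloured structure.
\item If $c$ is valid on $D$, then giving each $d$ the predicates $\sigma(c(d))$ yields a model.
\item Every valid colouring of $G_o$ gives the root the colour $o$.
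\end{enumerate}
\end{proposition}

A {\em list} is the set of colours that the valid colourings of some consistent rooted structure give to its root. By Proposition~\ref{prop:colours}, singletons are lists, nonempty intersections of lists are lists, and the set of all colours is the list of an isolated element. So each nonempty set $S$ of colours lies in a least list $\gen S$.

An {\em instance} $(D,L)$ assigns a nonempty set $L(d)$ of colours to each $d\in D$. A {\em solution} is a valid colouring with $c(d)\in L(d)$ for all $d$. The instance is {\em exact} if for every $d$ and $o\in L(d)$ some solution has $c(d)=o$. It is a {\em list instance} if all the sets $L(d)$ are lists.

For a list instance, let $D^L$ be obtained by attaching at each $d$ a fixed rooted structure with list $L(d)$. The solutions of $(D,L)$ are precisely the restrictions of the valid colourings of $D^L$. This has three consequences. Solvability of list instances reduces to consistency. The colours that the solutions of a solvable list instance give to an element form a list. Finally, if $(D,L)$ is any exact instance, then so is $(D,\gen L)$, where $\gen L(d)=\gen{L(d)}$.

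\subsection{Finite factors}

An {\em $o$-structure} is a rooted $\Sigma$-structure with a colouring, not necessarily valid, in which the root has colour $o$. Homomorphisms of $o$-structures preserve the root and the colours. The next proposition provides a single finite structure that approximates all valid $o$-structures as closely as a finite structure can.

\begin{proposition}\label{prop:factor}
For every colour $o$ there are an $o$-structure $F_o$, a valid $o$-structure $Y_o$, and a homomorphism $p_o:Y_o\to F_o$ that is onto on elements and on tuples, with the following properties.
\begin{enumerate}[(F1)]
\item Every valid $o$-structure has a homomorphism to $F_o$.
\item For every $r$ there is a valid $o$-structure $Y_o^r$ such that, for every map $\chi:Y_o^r\to[r]$, some homomorphism $j:Y_o\to Y_o^r$ makes $\chi\circ j$ constant on each fibre of $p_o$.
\end{enumerate}
\end{proposition}

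The colouring of $F_o$ need not be valid. For a program that rejects directed cycles, for instance, $F_o$ receives arbitrarily long paths and so contains a cycle.

\subsection{Closed instances}

A {\em demand} of an instance $(D,L)$ is a pair $(d,o)$ with $o\in L(d)$. A {\em witness} for it is a homomorphism of $\Sigma$-structures $D\to F_o$ that sends $d$ to the root and each $d'$ to an element with colour in $L(d')$. The instance is {\em locally exact} if all its induced subinstances with at most $k$ elements are exact. A list instance is {\em closed} if it is locally exact and every demand has a witness. By (F1), exact list instances are closed.

\begin{proposition}\label{prop:closed}
Every closed instance has a solution. Moreover, there is a map $\gamma$ from lists to lists, with $\gamma(S)\subseteq S$, such that $(D,\gamma\circ L)$ is exact whenever $(D,L)$ is closed.
\end{proposition}

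Call a list $S$ {\em stable} if $\gamma(S)=S$. Let $\delta$ be $\gamma$ iterated as many times as there are colours. Then $\delta(S)$ is always stable, and we have:
\begin{enumerate}[(S1)]
\item if $(D,L)$ is exact, then so is $(D,\delta\gen L)$;
\item a closed instance with stable lists is exact.
\end{enumerate}
Property (S2) removes the difficulty described after Example~\ref{ex:hidden}. In a closed instance with stable lists we may force any listed colour on an element, and no derivation triggered by this can reach the goal.

\section{Propagation and Hardness}\label{sec:alg}

\subsection{A propagation algorithm}

Finding witnesses may be NP-hard, so we relax them. Let $q=\max(2,\max_o|F_o|)$. Let $\mathbf A$ be the product of all algebras $([q'],s)$ with $1\le q'\le q$ in which $s$ is a Siggers operation. For a finite set $Z$, let $T(Z)$ be the algebra of terms in $s$ with variables from $Z$, modulo the identities of $\mathbf A$. It is finite, because a term is determined by the function $\mathbf A^Z\to\mathbf A$ that it defines. One factor of $\mathbf A$ is $[2]$ with the minimum of four arguments. Hence equal terms contain the same variables, and each $u\in T(Z)$ has a well-defined nonempty set of variables $\var(u)$.

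For a $\Sigma$-structure $F$ we make $T(F)$ a $\Sigma$-structure, by interpreting each $m$-ary $R$ as the subalgebra of $T(F)^m$ generated by $R^F$. A {\em weak witness} for a demand $(d,o)$ of $(D,L)$ is a homomorphism $h:D\to T(F_o)$ such that
\begin{itemize}
\item $\var(h(d))$ consists of the root of $F_o$, and
\item for every $d'$, all elements of $\var(h(d'))$ have colours in $L(d')$.
\end{itemize}
Every witness is a weak witness. The operation $s$ preserves the relations of $T(F_o)$ and the subsets $T(Z)$ for $Z\subseteq F_o$. So the existence of a weak witness is decidable in polynomial time, by the CSP dichotomy.

On input $D$, the algorithm starts with $L(d)$ equal to the set of all colours, for every $d$. As long as possible, it deletes a colour $o'$ from a set $L(d')$ for one of two reasons.
\begin{enumerate}[(i)]
\item Some induced subinstance with at most $k$ elements contains $d'$ and has no solution giving $d'$ the colour $o'$.
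\item In the instance obtained by replacing $L(d')$ with $\{o'\}$, there is an element $d$ such that no demand $(d,o)$ has a weak witness.
\end{enumerate}
It rejects if some set becomes empty, and accepts otherwise. Test (i) is a lookup in a finite table, so the running time is polynomial. No colour assigned by a valid colouring is ever deleted, and hence all consistent structures are accepted.

\subsection{From an error to a hardness proof}

The sets computed by the algorithm need not be stable lists. The first step is to make them so.

\begin{proposition}\label{prop:shrink}
Suppose that the algorithm accepts $D$ with final sets $L$. Then $(D,\delta\gen L)$ is locally exact, and each of its demands has a weak witness.
\end{proposition}

The second step isolates a family of inputs in which a single witness decides consistency.

\begin{proposition}\label{prop:hard}
Let $(D,L)$ be a locally exact instance with stable lists in which every demand has a weak witness. If $(D,L)$ is not closed, then consistency is NP-hard.
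\end{proposition}

Thus either the algorithm is correct or consistency is NP-hard, which gives Theorem~\ref{thm:oracle}.

\section{Related Work}\label{sec:related}

The complexity of rules combined with ontologies has mostly been studied for whole languages. Examples are the results on dl-programs under the answer set and well-founded semantics \cite{EILST08,EILS11} and on MKNF knowledge bases \cite{MR10}. Work on circular justifications \cite{WYYS10,She11,KY26} refines the semantics of nonmonotonic dl-atoms. Theorem~\ref{thm:main} concerns the positive case, where the intended model is undisputed, and applies to each program separately.

The closest results are the dichotomies for ontology-mediated queries of Lutz and Wolter \cite{LW17}, Bienvenu et al.\ \cite{BCLW14} and Hernich et al.\ \cite{HLPW20}. Proposition~\ref{prop:oracle} uses the type construction of the first two papers. These works treat a single query, with no recursion through its answers. The dichotomy of \cite{BCLW14} also covers unions of conjunctive queries, through the logic MMSNP of Feder and Vardi \cite{FV98}. We do not allow such queries in dl-atoms. On the other hand, MMSNP does not cover our programs: Example~\ref{ex:deadlock} tests acyclicity, which MMSNP cannot express \cite{Bod21}. The proof of Theorem~\ref{thm:sharp} adapts the grid encodings of \cite{FV98}.

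Several ingredients come from constraint satisfaction. Colours correspond to the one-element types of model-complete cores \cite{Bod21}; for the connection with monadic second-order logic see \cite{BKR21}. The structures $F_o$ are rooted versions of minimal finite factors, which were studied by Mottet \cite{Mot24} and Guzm\'an-Pro \cite{GP24}. The latter obtains them for problems that are finite CSPs on inputs of large girth. That hypothesis fails here, again because of acyclicity. Our use of (F2) follows the method of canonical functions of Bodirsky and Pinsker; see \cite{Bod21}. The structure $T(F)$ is a free structure in the sense of \cite{BBKO21}, and the product of terms in the appendix is the familiar star composition. The sorted CSPs in the hardness proof are lifted languages \cite{KRT15}, and are related to the restricted CSPs of \cite{GM25}.

What is added here is the construction of finite factors for recursive programs, the passage to stable lists, and the isolation of one demand among unboundedly many.

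\section{Concluding Remarks}\label{sec:concl}

For the positive monadic dl-programs considered here, loops through an $\ALC$ ontology create no intermediate data complexity. Unless $\PT=\mathrm{NP}$, every tractable program is decided by the algorithm of Section~\ref{sec:alg}, even when some of its dl-atoms are intractable. Binary heads or default negation destroy this picture.

The colours and the structures $F_o$ are finite, but we have not shown how to compute them. So we do not claim that tractability of a given program is decidable. We also leave open dl-atoms with equality inputs, conjunctive queries or binary queries. For binary queries, the first obstacle is to extend Proposition~\ref{prop:factor} to oracle atoms with two distinguished elements.

\section*{Appendix: Proofs}

The bodies of ordinary rules and of oracle rules are preserved by homomorphisms. Hence the $\Delta$-predicates of a model can be pulled back along any homomorphism of $\Sigma$-structures, and the result is a model. In particular, if $E\to D$ and $D$ is consistent, then $E$ is consistent, and the homomorphism preserves the facts of the least expansions.

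\begin{proof}[\bf Proof of Proposition~\ref{prop:oracle}]
Consider a monotonic dl-atom $A=DL[\lambda;C]$. A {\em type} is the set of those subconcepts of $O$, $\lambda$ and $C$ that hold at some element of a model of $O$. Write $t\to_R t'$ if some model of $O$ has an $R$-edge from an element of type $t$ to one of type $t'$.

A set of positive and negative assertions about these concepts and about roles is satisfiable with $O$ if and only if two conditions hold. First, no role assertion occurs together with its negation. Second, the constants can be given types that agree with the concept assertions and satisfy $\to_R$ along the positive $R$-assertions. For sufficiency, take disjoint tree models whose roots have the assigned types, and add the asserted edges. Induction on concepts shows that no type changes.

On the binary input predicates of $A$, let $\preceq$ be the least preorder with $q\preceq p$ whenever $\lambda$ contains $R\oplus q$ and $R\ominus p$ for some $R$. Say that $q_1$ and $q_2$ {\em clash} if $\lambda$ contains $R\oplus p_1$ and $R\odot p_2$ with $q_1\preceq p_1$ and $q_2\preceq p_2$.

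Let $B$ consist of the pairs $(t,Z)$, where $t$ is a type and $Z$ is a set of unary input predicates, such that for all concept inputs in $\lambda$:
\begin{itemize}
\item $S\in t$ if $S\oplus p$ occurs and $p\in Z$;
\item $S\notin t$ if $S\odot p$ occurs and $p\in Z$, or if $S\ominus p$ occurs and $p\notin Z$.
\end{itemize}
A unary input predicate $p$ holds at $(t,Z)$ if $p\in Z$. A binary input predicate $q$ holds from $(t,Z)$ to $(t',Z')$ if $t\to_R t'$ for all $R\oplus p$ in $\lambda$ with $q\preceq p$. All other relations are full. Let $U=\{(t,Z)\in B: C\notin t\}$.

We claim that $A$ is false at $a$ in $I$ if and only if no pair of constants satisfies two clashing predicates and some homomorphism $I\to B$ sends $a$ into $U$. If $A$ is false, its assertions are satisfiable together with $O$ and $\neg C(a)$. Then $q^I\subseteq p^I$ whenever $q\preceq p$, and the criterion above gives both conditions. Conversely, suppose that both hold. Let $J\supseteq I$ take its unary input facts from the sets $Z$ given by the homomorphism, and put $p^J=\bigcup_{q\preceq p}q^I$ for the binary inputs $p$. By the criterion, $A$ is false at $a$ in $J$. By monotonicity, it is false at $a$ in $I$.

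Now replace $A$ by a new predicate $p_A$, defined by $p_A(x)\lto[B,U](x)$ and by $p_A(x)\lto q_1(y,z),q_2(y,z)$ for all clashing $q_1,q_2$. Make propositional predicates unary, using a fresh variable at each occurrence. If a head predicate $p$ belongs to $\Sigma$, rename it $p'$ throughout and add $p'(x)\lto p(x)$. Predicates other than $\goal$ that occur neither in $\Sigma$ nor in a head are always empty. Omit them from the structures $B$, and delete the ordinary rules that use them. The resulting oracle program derives $\goal$ exactly when $\K$ does.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:colours}]
If a homomorphism $G\to G'$ preserves roots and $G'$ is consistent, then $\comp(G')\subseteq\comp(G)$. Equality holds if $\comp(G)$ is a colour. Also, $G\in\comp(G)$ for every consistent $G$, because $G*G\to G$.

(1) A valid colouring clearly implies consistency. Conversely, let $E$ be consistent and rooted. Choose $H$ such that $E*H$ is consistent and $o=\comp(E*H)$ is minimal among such choices. Then $o$ is a colour. Indeed, if $G$ is consistent and $\comp(G)\subseteq o$, then $E*H*G$ is consistent and $\comp(E*H*G)\subseteq\comp(G)\subseteq o$, so all three are equal. Since $E*H*E\to E*H$, we have $E\in o$, and so $E*G_o$ is consistent. Apply this successively at each element of the given structure.

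(2) We have $E^{c\circ h}\to D^c$.

(3) Root $D_1^{c_1}$ and $D_2^{c_2}$ at the glued elements, which have colour $o$. Both contain $G_o$ at the root, so $\comp(D_1^{c_1})=o=\comp(D_2^{c_2})$. Since $D_2^{c_2}$ belongs to this class, $D_1^{c_1}*D_2^{c_2}$ is consistent.

(4) Rooted at $d$, the structure $D^c$ has $\comp(D^c)=c(d)$. Its least expansion gives $d$ all the predicates in $\sigma(c(d))$, and by maximality no others. Pull this model back to $D$.

(5) If the root receives $o'$, then $G_o*G_{o'}$ is consistent, and $o=\comp(G_o*G_{o'})=o'$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:factor}]
We show that every valid $o$-structure $Y$ has a quotient $Q(Y)$, of size bounded in terms of $\Pi$ alone, such that (F2) holds for the quotient map $Y\to Q(Y)$. This suffices. Enumerate the valid $o$-structures, and let $Z_i$ be the first $i$ of them glued at their roots. Each $Z_i$ is valid. Some isomorphism type occurs infinitely often among the $Q(Z_i)$. Take it as $F_o$, and take one of the corresponding $Z_i$ as $Y_o$.

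\smallskip\noindent{\em The quotient.}
Let $a$ be the root of $Y$, let $c$ be its colouring, and let $N$ be the least expansion of $Y^c$. We may assume that $Y\ne\{a\}$, and that the structures $B$ in the oracle rules are pairwise disjoint. A {\em world} is a homomorphism from $N$ to one of them. For each value $\beta$ that a world takes at $a$, enumerate the worlds with this value as $w_{\beta,1},\ldots,w_{\beta,m}$. Repetitions are allowed, so that $m$ is the same for all $\beta$. For $y\in Y$ let $y_\beta$ be the word $w_{\beta,1}(y)\cdots w_{\beta,m}(y)$, viewed as a function on $[m]$. The {\em profile} of $y$ records:
\begin{itemize}
\item whether $y=a$, and the colour $c(y)$;
\item for each $\beta$, the distinct letters of $y_\beta$ in the order of their first occurrence;
\item the existentially quantified conjunctions of atoms $\varphi(u,v)$, with at most $k$ quantified variables, such that $N\models\varphi(a,y)$.
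\end{itemize}
The number of profiles is bounded in terms of $\Pi$. Let $Q(Y)$ be obtained by identifying the elements that have equal profiles.

\smallskip\noindent{\em The Ramsey step.}
Fix $r$, and let $n$ be large. For a family $\pi=(\pi_\beta)$ of rigid surjections $[n]\to[m]$ and for $y\ne a$, put
\[ y^\pi=\bigl(\text{profile of }y,\ (y_\beta\circ\pi_\beta)_\beta\bigr). \]
Let $H$ be the structure on these elements with a single relation, which consists of the tuples $(y^\pi)_{y\ne a}$. Given a map into $[r]$, call a tuple indexed by $Y\setminus\{a\}$ {\em uniform} if positions with equal profiles receive equal values.

Every map $\chi:H\to[r]$ has a uniform tuple. To see this, write $y_\beta=\iota_{\tau,\beta}\circ\rho_{y,\beta}$, where $\rho_{y,\beta}$ is a rigid surjection and the injection $\iota_{\tau,\beta}$ depends only on the profile $\tau$ of $y$. Assign to each family $(f_\beta)$ of rigid surjections with domain $[n]$ the function
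\[ \tau\mapsto\chi\bigl(\tau,(\iota_{\tau,\beta}\circ f_\beta)_\beta\bigr), \]
with value $0$ where this is undefined. The number of such functions does not depend on $n$. For large $n$, the Graham--Rothschild theorem gives $\pi$ such that the function assigned to $(\rho_{y,\beta}\circ\pi_\beta)_\beta$ depends only on the sizes of the ranges. These sizes are determined by the profile of $y$. Hence so is $\chi(y^\pi)$.

Thus $H\not\to C_r$, where $C_r$ is the set $[r]$ with the relation of all nonuniform tuples. Let $g$ exceed the number of body atoms of every rule. Sparse incomparability gives $H'\to H$, of girth greater than $g$, such that every map $H'\to[r]$ has a uniform tuple. We discard the elements of $H'$ that lie in no tuple. For each tuple $e$ of $H'$, choose $\pi^e$ such that $e$ is mapped to $(y^{\pi^e})_{y\neq a}$.

Take a copy $N_e$ of $N$ for every tuple $e$ of $H'$. Identify all the copies of $a$, and identify the copy in $N_e$ of each $y\in Y\setminus\{a\}$ with the entry of $e$ at position $y$. Call the result $N'$. Each $N_e$ maps injectively into $N'$, and identified elements have equal profiles. Let $Y^r$ be the union of the copies of $Y$, with their colours. For any $\chi:Y^r\to[r]$, the copy belonging to a uniform tuple gives the homomorphism $j$ required in (F2).

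It remains to show that $Y^r$ is valid. The structure $N'$ contains a copy of $G_{o'}$ at each element of $Y^r$ of colour $o'$, and it has no $\goal$ fact. So it suffices to check that $N'$ satisfies the rules.

\smallskip\noindent{\em Oracle rules.}
Fix $\beta$ and $\ell\in[n]$, and use the world $w_{\beta,\pi^e_\beta(\ell)}$ on the copy $N_e$, for every $e$. These worlds all have the same target, namely the structure containing $\beta$, and they agree at $a$. They also agree at each element of $H'$, where their value is the $\ell$th letter of the $\beta$-word of its image in $H$. So together they form a homomorphism defined on $N'$. Since $\pi^e_\beta$ is onto, every world of a copy $N_e$ extends to $N'$ in this way. Hence an oracle atom that is true in $N'$ at an element of $N_e$ is already true there in $N_e$, and the head of its rule holds.

\smallskip\noindent{\em Ordinary rules.}
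Suppose that an assignment satisfies a rule body in $N'$. Choose a copy $N_e$ containing the value of the head variable, and for each body atom choose a copy in which it holds. At most $g$ copies are chosen, so their tuples form a forest. If there is more than one, then some chosen $N_{e'}$ with $e'\ne e$ meets the other chosen copies only in $a$ and in at most one further element $b$.

The atoms assigned to $N_{e'}$ give a formula $\varphi(u,v)$: replace the variables with value $a$ by $u$, replace those with value $b$ by $v$, and quantify the rest. The quantified variables occur in no other body atom and not in the head. If $b$ exists, it lies in another chosen copy, and $\varphi(a,b)$ holds in that copy because the profiles agree. If $b$ does not exist, $\varphi(a)$ holds in every copy. In both cases we can reassign the quantified variables and dispense with $N_{e'}$.

Repeating this, we satisfy the body within $N_e$ without changing the value of the head variable. So the head holds.
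\end{proof}

We use (F2) in the following way. Suppose that $\chi$ is a homomorphism from $Y_o^r$ to a structure with at most $r$ elements. Then $\chi\circ j=\chi'\circ p_o$ for some map $\chi'$ on $F_o$. Since $p_o$ is onto on elements and tuples, $\chi'$ is a homomorphism. It agrees with $\chi$ at the root, and it preserves any unary relations determined by the colours that $\chi$ preserves.

\begin{lemma}\label{lem:glue}
Gluing two closed instances at one pair of elements with equal lists gives a closed instance.
\end{lemma}

\begin{proof}
Let the instances be on $D_1$ and $D_2$, glued at $v$. Consider a set $Z$ of at most $k$ elements. If $Z\subseteq D_i\setminus\{v\}$ for some $i$, its subinstance is exact. Otherwise both sets $(Z\cap D_i)\cup\{v\}$ have at most $k$ elements, and so induce exact subinstances of the two given instances. Their gluing is exact by Proposition~\ref{prop:colours}(3), and hence so is its restriction to $Z$.

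Next we show that $F_o$ has an endomorphism $\eta$, as an $o$-structure, with the following property: for every $t\in F_o$, of colour $o'$ say, some colour-preserving homomorphism $\eta_t:F_{o'}\to F_o$ sends the root to $\eta(t)$. Put $r=|F_o|$. At each element of $Y_o^r$ attach a copy of $Y_{o'}^r$, where $o'$ is the colour of that element. The result is valid, so (F1) gives a homomorphism $\chi$ from it to $F_o$. By (F2) there are $j$ and $\eta$ with $\chi\circ j=\eta\circ p_o$. For $t=p_o(y)$, we obtain $\eta_t$ by applying (F2) to the restriction of $\chi$ to the copy attached at $j(y)$.

Now let $(d,o)$ be a demand, say with $d\in D_1$. Let $h_1$ be a witness for it on $D_1$. Let $t=h_1(v)$ have colour $o'$, and let $h_2$ be a witness for $(v,o')$ on $D_2$. Then $\eta\circ h_1$ and $\eta_t\circ h_2$ agree at $v$, and together they form a witness.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:closed}]
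Let $(D,L)$ be closed. Give each $d$ the predicates $\bigcap_{o\in L(d)}\sigma(o)$. We claim that this is a model. It has no $\goal$ fact. Suppose that the body of a rule with head $p(d)$ holds, and let $o\in L(d)$. We must show that $p\in\sigma(o)$.

If the rule is ordinary, its variables take at most $k$ values. The subinstance on these values has a solution $c$ with $c(d)=o$. The body still holds when each of these elements $d'$ receives the larger set $\sigma(c(d'))$. So $p\in\sigma(o)$ by Proposition~\ref{prop:colours}(4).

If the rule is $p(x)\lto[B,U](x)$, suppose that $p\notin\sigma(o)$. Expand $Y_o^r$ and $F_o$ by $\sigma$, with $r\ge|B|$. The expansion of $Y_o^r$ is a model, so it has a homomorphism to $B$ that sends the root into $U$. By (F2), so does the expansion of $F_o$. A witness for $(d,o)$ is a homomorphism from the expansion of $D$ to that of $F_o$. Composing the two shows that the body is false at $d$, a contradiction.

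So $D$ is consistent. To obtain a solution, observe that any consistent structure becomes an exact, hence closed, list instance when each element is assigned all the colours that it has in valid colourings. Do this for the structures attached in $D^L$. By Lemma~\ref{lem:glue}, $D^L$ then carries a closed instance. Thus $D^L$ is consistent, and $(D,L)$ has a solution.

For a list $S$, consider all closed instances with a distinguished element whose list is $S$. By the observation just made, there is at least one. Let $\gamma(S)$ be the set of colours which, in every one of them, some solution gives to the distinguished element. Finitely many of these instances suffice to exclude all other colours. Glue them at their distinguished elements into a closed instance $H_S$. The solutions of $H_S$ give that element exactly the colours in $\gamma(S)$. Since $H_S$ has a solution, $\gamma(S)$ is a list.

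Finally, attach $H_{L(d)}$ at each element $d$ of the closed instance $(D,L)$. The result is closed. Each of its solutions restricts to a solution of $(D,\gamma\circ L)$. By the definition of $\gamma$, every colour in $\gamma(L(d))$ is given to $d$ by one of these solutions. So $(D,\gamma\circ L)$ is exact.
\end{proof}

\begin{lemma}\label{lem:product}
Let $o_1,\ldots,o_n$ be colours, and let $o\in\delta\gen{\{o_1,\ldots,o_n\}}$. There is a homomorphism of $\Sigma$-structures $g:F_{o_1}\times\cdots\times F_{o_n}\to F_o$ that sends the tuple of roots to the root, such that the colour of $g(t_1,\ldots,t_n)$ always lies in $\delta\gen S$, where $S$ is the set of colours of $t_1,\ldots,t_n$.
\end{lemma}

\begin{proof}
Define $r_n,r_{n-1},\ldots,r_1$, in this order, by
\[ r_i=|F_o|^{m_i},\qquad m_i=\prod_{l<i}|Y_{o_l}|\cdot\prod_{l>i}|Y_{o_l}^{r_l}|. \]
Let $Y=\prod_iY_{o_i}^{r_i}$, and let $L$ assign to each element of $Y$ the set of colours of its coordinates. The projections show that $(Y,L)$ is exact. By (S1), $(Y,\delta\gen L)$ has a solution that gives the colour $o$ to the tuple of roots. Applying (F1) to this solution gives a homomorphism $g_0:Y\to F_o$ with the two required properties.

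For $i=1,\ldots,n$ in turn, apply (F2) to the map that sends $y\in Y_{o_i}^{r_i}$ to the function
\[ g_0\bigl(j_1(\cdot),\ldots,j_{i-1}(\cdot),\,y,\,\cdot,\ldots,\cdot\bigr). \]
There are at most $r_i$ such functions, so we obtain $j_i:Y_{o_i}\to Y_{o_i}^{r_i}$. The map $g_0\circ(j_1\times\cdots\times j_n)$ is then unchanged when any one argument moves within a fibre. It therefore factors through $p_{o_1}\times\cdots\times p_{o_n}$. This product map is onto on elements and tuples, so the factor $g$ is a homomorphism. All the maps $j_i$ and $p_{o_i}$ preserve roots and colours, so $g$ inherits the two properties of $g_0$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:shrink}]
The instance $(D,L)$ is locally exact, because (i) no longer applies. By (S1), so is $(D,\delta\gen L)$.

For terms $u(x_1,\ldots,x_a)\in T(Z)$ and $v(y_1,\ldots,y_b)\in T(Z')$, define $u\otimes v\in T(Z\times Z')$ by substituting $v((x_i,y_1),\ldots,(x_i,y_b))$ for each $x_i$ in $u$. This is well defined, since identities are closed under substitution and replacement. It commutes with applying maps to the variables in $Z$ and in $Z'$, and
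\[ \var(u\otimes v)=\var(u)\times\var(v). \]
The tuples of a relation $R$ of $T(F)$ are exactly those obtained from a term in $T(R^F)$ by projecting its variables to each coordinate. It follows that $\otimes$ is a homomorphism of $\Sigma$-structures $T(F)\times T(F')\to T(F\times F')$. Likewise, a homomorphism $g:F\to F'$ induces a homomorphism $T(g):T(F)\to T(F')$ by acting on variables.

Fix $d\in D$ and $o\in\delta\gen{L(d)}$. Enumerate all the demands of $(D,L)$ as $(d_1,o_1'),\ldots,(d_n,o_n')$. Since (ii) no longer applies, for each $i$ there is a weak witness $h_i$ for some demand $(d,o_i)$ of the instance in which $L(d_i)$ is replaced with $\{o_i'\}$. If $d_i=d$, then $o_i=o_i'$. Hence $\{o_1,\ldots,o_n\}=L(d)$. Take $g$ from Lemma~\ref{lem:product}, and put
\[ h(x)=T(g)\bigl(h_1(x)\otimes\cdots\otimes h_n(x)\bigr)\qquad(x\in D). \]
This is a homomorphism $D\to T(F_o)$. The variables of $h(x)$ are the elements $g(t_1,\ldots,t_n)$ with $t_i\in\var(h_i(x))$ for all $i$.

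In any such tuple all the colours lie in $L(x)$. Moreover, each $o'\in L(x)$ occurs, namely at the index $i$ with $(d_i,o_i')=(x,o')$. So the colour of $g(t_1,\ldots,t_n)$ lies in $\delta\gen{L(x)}$. For $x=d$, the only tuple is the tuple of roots. Thus $h$ is a weak witness for $(d,o)$ in $(D,\delta\gen L)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:hard}]
A {\em structure over $D$} is a structure $E$ with a homomorphism $\pi:E\to D$. We give it the lists $L\circ\pi$. These are stable, and the instance is locally exact by Proposition~\ref{prop:colours}(2). Its demand $(e,o)$ lies {\em over} the demand $(\pi(e),o)$. A demand is {\em met} if it has a witness. If $\rho:E\to E'$ is a list-preserving homomorphism and $(\rho(e),o)$ is met, then $(e,o)$ is met.

\smallskip\noindent{\em Isolating one demand.}
Call a set $M$ of demands of $D$ {\em sufficient} if every structure over $D$ that meets all its demands over $M$ is closed. The set of all demands is sufficient. The empty set is not, because $D$ is not closed. Choose an inclusion-minimal sufficient set $M$, and choose $(z,o)\in M$.

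By minimality, there is a structure $\pi:E_0\to D$ over $D$ that meets all its demands over $M\setminus\{(z,o)\}$ and is not closed. Choose one for which
\[ X=\{x\in E_0:\ \pi(x)=z\text{ and $(x,o)$ is not met}\} \]
has the least size. The set $X$ is nonempty, since $M$ is sufficient. Fix $x_0\in X$.

Call a structure $E$ with a homomorphism to $E_0$ {\em pinned} if every $x\in X$ has exactly one preimage. We call this preimage $x$ as well. For pinned $E$ we claim that
\begin{equation}\label{eq:pinned}
\text{$(x_0,o)$ is met in $E$}\iff\text{$E$ has a solution giving $x_0$ the colour $o$.}
\end{equation}
The implication from right to left is (F1). For the converse, $E$ meets all its demands over $M\setminus\{(z,o)\}$, and its unmet demands over $(z,o)$ are at elements of $X\setminus\{x_0\}$. By the choice of $E_0$, the instance on $E$ is closed. By (S2) it is exact, which proves (\ref{eq:pinned}).

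The right side of (\ref{eq:pinned}) is the solvability of a list instance, and so reduces to consistency. It remains to prove that the left side is NP-hard on pinned structures.

\smallskip\noindent{\em A finite CSP.}
Call a map $\alpha:X\to F_o$ {\em admissible} if its values have colours in $L(z)$ and $\alpha(x_0)$ is the root. For such a map define a structure $K_\alpha$ with one sort for each $y\in E_0$, named by a unary relation:
\begin{itemize}
\item for $x\in X$, the sort $x$ consists of the single pair $(x,\alpha(x))$;
\item for $y\notin X$, the sort $y$ consists of the pairs $(y,t)$ such that $t\in F_o$ has colour in $L(\pi(y))$.
\end{itemize}
For each $R\in\Sigma$ and $\vec y=(y_1,\ldots,y_m)\in R^{E_0}$, the structure $K_\alpha$ also has a relation $R_{\vec y}$. It consists of the tuples $((y_1,t_1),\ldots,(y_m,t_m))$ of elements of $K_\alpha$ with $(t_1,\ldots,t_m)\in R^{F_o}$.

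Let $\alpha_0$ send all of $X$ to the root. Among the admissible $\alpha$ with $K_{\alpha_0}\to K_\alpha$, choose one for which $K_\alpha$ is maximal in the homomorphism preorder. Then $K_\alpha\to K_\beta$ implies $K_\beta\to K_\alpha$, for every admissible $\beta$.

We reduce $\mathrm{CSP}(K_\alpha)$ to the left side of (\ref{eq:pinned}). Let $J$ be an input. Every relation prescribes the sorts of its arguments. If some element receives two sorts, then $J\not\to K_\alpha$, and we output $E_0$. Otherwise delete the elements that receive no sort. Form $J'$ from the disjoint union of $J$ and $K_\alpha$ by identifying, for each $x\in X$, all the elements of sort $x$. Let $E$ be the $\Sigma$-structure on the domain of $J'$ in which each $R$ is the union of the relations $R_{\vec y}$. The sort map makes $E$ pinned.

If $J\to K_\alpha$, then $J'\to K_\alpha$, because the sorts in $X$ are singletons. Taking second components gives a witness for $(x_0,o)$ in $E$. Conversely, such a witness restricts to an admissible map $\beta$ on $X$, and it gives a homomorphism $J'\to K_\beta$. Then $K_\alpha\to K_\beta$, so $K_\beta\to K_\alpha$, and hence $J\to K_\alpha$.

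\smallskip\noindent{\em The CSP is hard.}
Suppose that $K_\alpha$ has a Siggers polymorphism $s$. Let $f:K_{\alpha_0}\to K_\alpha$ be a homomorphism, and let $h:D\to T(F_o)$ be a weak witness for $(z,o)$.

For $y\in E_0$ and $t\in\var(h(\pi(y)))$, the pair $(y,t)$ belongs to $K_{\alpha_0}$. For $y\in X$ this holds because the only variable of $h(z)$ is the root. Let $w(y)$ be the value of the term $h(\pi(y))$, computed with $s$, under the assignment $t\mapsto f(y,t)$. The sort $y$ of $K_\alpha$ is nonempty, is closed under $s$, and has at most $|F_o|$ elements. So it is isomorphic to a factor of $\mathbf A$, and $w(y)$ is a well-defined element of this sort.

Let $\vec y\in R^{E_0}$. There is a term $u\in T(R^{F_o})$ whose coordinate projections are the terms $h(\pi(y_i))$. Each variable $(t_1,\ldots,t_m)$ of $u$ satisfies $t_i\in\var(h(\pi(y_i)))$ for all $i$. It therefore gives a tuple of $R_{\vec y}$ in $K_{\alpha_0}$, which $f$ maps to a tuple of $R_{\vec y}$ in $K_\alpha$. Evaluate $u$ on these tuples. Since $s$ preserves $R_{\vec y}$, the result $(w(y_1),\ldots,w(y_m))$ lies in $R_{\vec y}$.

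So the second components of $w$ form a homomorphism $E_0\to F_o$ that respects the lists. It sends $x_0$ to $\alpha(x_0)$, which is the root. This is a witness for $(x_0,o)$, contrary to $x_0\in X$. Hence $K_\alpha$ has no Siggers polymorphism, and $\mathrm{CSP}(K_\alpha)$ is NP-complete.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:oracle}]
Consistency is in NP. One guesses an expansion, together with a suitable homomorphism for each oracle rule and each element at which its head is false.

If the algorithm of Section~\ref{sec:alg} accepts only consistent structures, then it decides consistency in polynomial time. Otherwise it accepts an inconsistent $D$, with final sets $L$ say. The instance $(D,\delta\gen L)$ has stable lists. It has no solution, so it is not closed, by Proposition~\ref{prop:closed}. By Proposition~\ref{prop:shrink} it satisfies the remaining hypotheses of Proposition~\ref{prop:hard}. Hence consistency is NP-hard.
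\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:oracle} with Theorem~\ref{thm:oracle}. Databases differ from structures only in having no isolated elements. This does not affect the complexity: a structure with at least one tuple is homomorphically equivalent to the database of its tuples, and all structures without tuples have the same answer.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
Take a nondeterministic one-tape machine for the complement of $N$ whose computations on a given input all have the same, polynomially bounded, length. Apply the usual tableau construction to padded inputs. This gives a finite set of tiles, with horizontal and vertical compatibility relations, for which the complement of $N$ is equivalent to the following problem. Given $u\in\{0,1\}^n$, is there a tiling of $[n]^2$ in which the tile at $(i,1)$ lies in a fixed set depending on $u_i$, and the tiles at $(1,1)$ and $(n,n)$ lie in two further fixed sets?

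The data have unary predicates $\mathit{first}$, $\mathit{last}$, $b_0$, $b_1$ and binary predicates $\mathit{next}$, $\mathit{col}$, $\mathit{row}$. A {\em position} is an element reached from a $\mathit{first}$ element by a $\mathit{next}$-path all of whose elements carry a bit, $b_0$ or $b_1$. A {\em cell} is an element that has a position as its column and a position as its row. Both notions are defined by monadic rules. Below, only positions count as successors, columns and rows.

We need an equivalence relation $\mathit{eq}$ on positions under which all the $\mathit{first}$ positions are equivalent, and successors of equivalent positions are equivalent. Its classes then form a single path $1,2,\ldots$, which may run into a cycle. We also need relations $\mathit{right}$, $\mathit{up}$ and $\mathit{same}$ on cells. They say that the classes of the columns and rows describe horizontally adjacent, vertically adjacent and equal places, respectively. Finally, $\goal$ is to be derived if
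\begin{enumerate}[(a)]
\item the class of a $\mathit{last}$ position has a successor,
\item a class carries both bits, or
\item a cell has two inequivalent columns or two inequivalent rows.
\end{enumerate}

In case (1), positive rules with binary heads define the least such relation $\mathit{eq}$, the successor relation between classes, its transitive closure $<$, and the three relations on cells. For (c) they test whether two columns, or two rows, of a cell are related by $<$. This detects every violation, and it is exact when the path has no cycle.

In case (2), $\mathit{eq}$, $\mathit{right}$, $\mathit{up}$ and $\mathit{same}$ are data predicates. Rules with head $\goal$ detect any failure of the requirements on $\mathit{eq}$, and any failure of $\mathit{next}$ to be invariant under $\mathit{eq}$ on positions. They test (c) with $\Not\mathit{eq}$. Once these tests are passed, each of the three relations on cells has a quantifier-free definition, by $\mathit{eq}$ and $\mathit{next}$, in terms of any columns and rows of the two cells. Further rules with head $\goal$ detect any disagreement with these definitions. Only data atoms are negated.

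In both cases, monadic rules mark a cell $\mathit{done}$ if it is in the first column or has a $\mathit{done}$ left neighbour, and it is in the first row or has a $\mathit{done}$ lower neighbour. Further monadic rules mark the corner cells, and mark the cells of the first row with the bits of their columns. The ontology partitions the concept $\mathit{Cell}$ into tiles. It enforces compatibility between cells along $\mathit{right}$ and $\mathit{up}$, and equality of tiles along $\mathit{same}$, by axioms of the form
\[ \mathit{Cell}\sqcap A\ \sqsubseteq\ \forall R.(\neg\mathit{Cell}\sqcup A_1\sqcup\cdots\sqcup A_l). \]
Let $\lambda$ pass the cells, the three relations and the restrictions on the marked cells to the ontology by $\oplus$. The last rule derives $\goal$ from $DL[\lambda;\bot](x)$, for a $\mathit{done}$ cell $x$ whose column and row are both equivalent to a $\mathit{last}$ position.

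All the other rules can be evaluated in polynomial time. If they derive $\goal$, or if there is no such cell $x$, the answer is known. Otherwise the classes form a path $1,\ldots,n$ that spells a word $u$, and every place of $[n]^2$ contains a cell. Then $\goal$ is derived exactly when $u$ has no tiling. This reduces $\Eval(\K,\Sigma)$ to $N$. Conversely, map a word $u$ to the database with one element for each position and each cell, and with all the data predicates as intended. This reduces $N$ to $\Eval(\K,\Sigma)$.
\end{proof}

\end{document}
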